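# The exact convergence radius of the modified block Newton method for an extremal invariant subspace with a small gap

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how far the local convergence theorem of Lösche, Schwetlick and Timmermann for their Modified Block Newton Method (MBNM) can be extended. Let the target be the invariant subspace belonging to the $q$ smallest or the $q$ largest eigenvalues of a real symmetric $n\times n$ matrix, $2\le q\le n-2$. Let $\gamma$ be the gap and $\Gamma$ the spread of the spectrum. If $\Gamma\ge 50\gamma$, the convergence radius in the maximal angle is exactly $\arctan\sqrt{\gamma/\Gamma}$. From every start inside this radius, the angles satisfy $\tan\varphi_k\le 0.6^{\,3^{k-2}}$ for $k\ge2$, although the first step may greatly increase the error. Every larger ball contains an open set of starts from which the target is missed. For arbitrary separated target eigenvalues, the same expression is a lower bound for the radius up to a factor that tends to one as $\gamma/\Gamma\to0$.

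*Keywords:* Symmetric eigenvalue problem; Invariant subspace; Block Newton method; Convergence radius; Sylvester equation

## 1. Introduction

This paper asks how accurate an initial subspace has to be for the MBNM of [9] to find the invariant subspace at which it is aimed. The question matters in path following, for which the method was designed. There the subspace belonging to the lowest eigenvalues is carried from one parameter value to the next, and the convergence radius limits the predictor error that can be accepted safely.

Let $A\in\mathbb R^{n,n}$ be symmetric with eigenvalues $\lambda_1\le\dots\le\lambda_n$ and orthonormal eigenvectors $u_1,\dots,u_n$. We divide the eigenvectors into two nonempty groups,
$$AU_j=U_j\Lambda_j,\qquad U_1\in\mathbb R^{n,p},\quad U_2\in\mathbb R^{n,q},\quad p+q=n,$$
and call $\mathscr S=\operatorname{im}U_2$ the *target*. We always assume that
$$\gamma:=\operatorname{dist}(\sigma(\Lambda_1),\sigma(\Lambda_2))>0,$$
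and we put
$$\Gamma:=\lambda_n-\lambda_1,\qquad \kappa:=\Gamma/\gamma\ge1,\qquad \varphi_*:=\arctan\kappa^{-1/2}.$$
The target is *extremal* if it belongs to the $q$ smallest or the $q$ largest eigenvalues. This is the case in the application and in all test problems of [9].

A step of MBNM starts from an orthonormal Ritz basis $Z$ of the current subspace, with $M=Z^TAZ=\operatorname{diag}(\mu_i)$. It solves
$$\begin{bmatrix}A-\mu_iI&Z\\ Z^T&0\end{bmatrix}\begin{bmatrix}\Delta z_i\\-\Delta m_i\end{bmatrix}=\begin{bmatrix}(AZ-ZM)e^i\\0\end{bmatrix},\qquad i=1,\dots,q, \tag{1}$$
and passes to a Ritz basis of $\operatorname{im}(Z-\Delta Z)$. We assume exact arithmetic. Let $\mathscr Z_k$ be the $k$th subspace and $\varphi_k=\angle(\mathscr Z_k,\mathscr S)$ its maximal angle with the target. We say that MBNM *converges to* $\mathscr S$ if all systems (1) are nonsingular in all steps and $\varphi_k\to0$. The *convergence radius* $\rho$ is the largest number in $[0,\pi/2]$ such that this happens whenever $\varphi_0<\rho$.

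Theorem 3.5 of [9] gives $\rho>0$ and quadratic convergence. Its proof uses a bound of order $\sqrt q/\gamma$ for an inverse Jacobian, so the radius it provides shrinks at least linearly with $\gamma$. The iteration is now understood as a Newton method on the Grassmann manifold, and its convergence is known to be cubic [1,2,8]. The deterioration of its basins for small gaps is studied in [2]. The classical conditions for refining an invariant subspace [7,13] require the residual to be less than a fixed fraction of the separation. For an extremal target the residual can equal $\frac12\Gamma\sin2\varphi_0$, so such conditions cover a ball whose radius is of order $\gamma/\Gamma$.

For $q=1$, MBNM is the Rayleigh quotient iteration, whose convergence regions are investigated in [11]. It finds the lowest eigenvector if the initial Rayleigh quotient is below $(\lambda_1+\lambda_2)/2$, see [10], and hence if $\sin^2\varphi_0<1/(2\kappa)$. We know of no earlier determination of $\rho$ for $q>1$.

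Our main result is
$$\boxed{\ \rho=\arctan\sqrt{\gamma/\Gamma}\ }\qquad\text{if $\mathscr S$ is extremal, }\ 2\le q\le n-2,\ \ \kappa\ge50. \tag{2}$$
This holds for each individual matrix. Thus the radius depends only on the two ends of the spectrum and the two ends of the gap. For non-extremal targets, and for $\kappa<50$, we obtain bounds but not the exact value.

There are two obstacles to proving (2). The matrices in (1) come arbitrarily close to singularity in the ball $\varphi_0<\varphi_*$. Also, this ball need not be invariant: for suitable matrices the first step takes an arbitrarily small angle to one above $26^\circ$. We show that the right-hand sides vanish fast enough to keep the corrections bounded, and that the second iterate enters a region which the method cannot leave.

Section 2 rewrites the step and collects some tools. Section 3 proves the lower bounds for $\rho$. Section 4 constructs the examples that give the upper bound, and Section 5 contains some conclusions.

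## 2. The Newton step as a map of subspaces

All norms are Euclidean or spectral norms. Let $Z,Z_\perp$ be orthonormal bases of $\mathscr Z,\mathscr Z^\perp$, and write
$$[Z|Z_\perp]^TA[Z|Z_\perp]=\begin{bmatrix}M&B^T\\B&C\end{bmatrix},\qquad r=r(\mathscr Z):=\|B\|=\|AZ-ZM\|.$$
The second block row of (1) means that $\Delta Z=-Z_\perp K$. Multiplying the first block row by $Z_\perp^T$ gives $(C-\mu_iI)Ke^i=-Be^i$, and multiplying it by $Z^T$ only determines $\Delta m_i$. Hence the step is defined if and only if $\sigma(M)\cap\sigma(C)=\emptyset$, and then it is given by
$$CK-KM=-B,\qquad \mathscr Z_+=\operatorname{im}(Z+Z_\perp K). \tag{3}$$
This description does not depend on the bases, so $M$ need not be diagonal. The map $\mathscr Z\mapsto\mathscr Z_+$ is continuous on its open domain and fixes $\mathscr S$. It is unchanged when $A$ is shifted or multiplied by a nonzero number.

If $\varphi=\angle(\mathscr Z,\mathscr S)<\pi/2$, then $\mathscr S=\operatorname{im}(Z+Z_\perp X)$ with $\|X\|=\tan\varphi$. Invariance of $\mathscr S$ gives the first of the following equations, and subtracting it from (3) gives the second:
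$$CX-XM=-B+XB^TX,\qquad CL-LM=-XB^TX,\quad L:=K-X. \tag{4}$$

The first lemma extends the monotonicity of the residuals of the Rayleigh quotient iteration [12, Ch. 4]. It rests on the familiar formula for a Riccati residual along a Newton direction, cf. [3].

**Lemma 2.1.** *Let the step be defined, and put $S=K(I+K^TK)^{-1/2}$. In suitable bases the new off-diagonal block is $B_+=-SB^TS$. In particular,*
$$r(\mathscr Z_+)\le\frac{\|K\|^2}{1+\|K\|^2}\,r(\mathscr Z). \tag{5}$$
*Moreover, $\mathscr Z$ and $\mathscr Z_+$ are joined by a path of subspaces on which $r\le r(\mathscr Z)$.*

**Proof.** For $0\le\tau\le1$ let $J_1=(I+\tau^2KK^T)^{-1/2}$, $J_2=(I+\tau^2K^TK)^{-1/2}$ and $S_\tau=\tau KJ_2=\tau J_1K$. The matrices $(Z+\tau Z_\perp K)J_2$ and $(Z_\perp-\tau ZK^T)J_1$ are orthonormal bases of a subspace and its complement. By (3), the corresponding off-diagonal block is
$$B_\tau=(1-\tau)J_1BJ_2-S_\tau B^TS_\tau .$$
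Taking $\tau=1$ gives the first assertion and (5). Since $J_1^2+S_\tau S_\tau^T=I$ and $J_2^2+S_\tau^TS_\tau=I$, unit vectors $u,v$ satisfy
$$|u^TB_\tau v|\le\|B\|\big(\|J_1u\|\|J_2v\|+\|S_\tau^Tu\|\|S_\tau v\|\big)\le\|B\|.\qquad\square$$

We use the following known estimate [5], [4, Section VII.2]. If $C,M$ are symmetric and their spectra have distance at least $\delta>0$, then
$$\|L\|\le\frac{\pi}{2\delta}\|CL-LM\|\qquad\text{for all }L. \tag{6}$$
For definite equations we need estimates that remain useful as $\delta\to0$.

**Lemma 2.2.** *Let $P,Q$ be symmetric positive definite, and let $PL+LQ=N$. Then*

i) *there are unit vectors $u,v$ with $\|L\|\,(u^TPu+v^TQv)=u^TNv$;*

ii) *$\|LQL^T\|\le\|L\|\|N\|$ and $\|L^TPL\|\le\|L\|\|N\|$.*

**Proof.** For i), take singular vectors with $Lv=\|L\|u$ and $L^Tu=\|L\|v$. For ii), suppose that $h=\|LQL^T\|>0$ and $LQL^Tx=hx$ with $x\ne0$. Put $v=L^Tx\neq0$ and $u=Lv$. Then
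$$u^TNv=u^TPu+h\,u^Tx\ge h\|v\|^2,$$
while $u^TNv\le\|L\|\|N\|\|v\|^2$. The other inequality follows by transposition. $\square$

In particular, i) gives the standard fact that the factor $\pi/2$ in (6) can be omitted if $\lambda_{\min}(C)-\lambda_{\max}(M)\ge\delta$.

Two reductions will simplify the notation.

*Duality.* For the matrix $I-A$ and the subspace $\mathscr Z^\perp$, the solution of (3) is $-K^T$, and the new subspace is $\mathscr Z_+^\perp$. We may therefore replace $(A,\mathscr S,\mathscr Z_k)$ by $(I-A,\mathscr S^\perp,\mathscr Z_k^\perp)$ without changing the angles, the residual norms or $\|K\|$.

*Padding.* In proving convergence we may assume $p=q$. If $q<p$, append to $A$ a diagonal block $\lambda I_{p-q}$ with $\lambda\in\sigma(\Lambda_2)$, and add the new coordinates to both $\mathscr S$ and $\mathscr Z$. If $p<q$, append $\lambda I_{q-p}$ with $\lambda\in\sigma(\Lambda_1)$ and add the new coordinates to their complements. Whenever the padded step is defined, so is the original one, and $K$ only acquires zero rows or columns. The quantities $\gamma,\Gamma,\varphi,r$ are unchanged.

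For $p=q$, the CS decomposition provides orthonormal bases of $\mathscr S$ and $\mathscr S^\perp$ in which
$$A=\begin{bmatrix}F&0\\0&G\end{bmatrix},\qquad Z=\begin{bmatrix}c\\s\end{bmatrix},\qquad Z_\perp=\begin{bmatrix}-s\\c\end{bmatrix}.$$
Here $c=\cos\Phi$ and $s=\sin\Phi$, where $\Phi$ is the diagonal matrix of principal angles. The symmetric matrices $F$ and $G$ have the spectra of $\Lambda_2$ and $\Lambda_1$, but need not be diagonal. We have
$$M=cFc+sGs,\qquad C=cGc+sFs,\qquad B=cGs-sFc. \tag{7}$$
If $\varphi<\pi/2$, then $X=-T$ with $T=\tan\Phi$.

After a shift, $\|F\|,\|G\|\le\Gamma/2$, so $|u^TBv|\le\frac\Gamma2(\|cu\|\|sv\|+\|su\|\|cv\|)$. For unit vectors the bracket is the sine of a sum of two angles in $[0,\varphi]$. Hence
$$r\le\Gamma\sin\varphi\cos\varphi\qquad\text{if }\varphi\le\pi/4. \tag{8}$$

## 3. Convergence analysis

We first describe the region that captures the iteration, and use it to bound $\rho$ for arbitrary targets. Then we turn to extremal targets and follow the first two steps from any start with $\varphi_0<\varphi_*$.

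Let $\mathscr W$ be the open set of $q$-dimensional subspaces with $r<\gamma/2$. The open $\gamma/2$-neighbourhoods of $\sigma(\Lambda_1)$ and $\sigma(\Lambda_2)$ are disjoint. By Weyl's inequality, the ordered eigenvalues of $\operatorname{diag}(M,C)$ and of $A$ differ by at most $r$. On $\mathscr W$, therefore, exactly $p$ eigenvalues of $\operatorname{diag}(M,C)$ lie in the first neighbourhood and $q$ in the second.

Let $\iota(\mathscr Z)$ be the number of eigenvalues of $M$ in the second neighbourhood. This index is locally constant on $\mathscr W$, and
$$\mathscr W_0:=\{\mathscr Z\in\mathscr W:\iota(\mathscr Z)=q\}$$
is an open neighbourhood of $\mathscr S$. Every connected subset of $\mathscr W$ that contains $\mathscr S$ lies in $\mathscr W_0$.

**Lemma 3.1.** *If $\mathscr Z\in\mathscr W$ and the step is defined, then $\mathscr Z_+\in\mathscr W$ and $\iota(\mathscr Z_+)=\iota(\mathscr Z)$. From every start in $\mathscr W_0$, MBNM converges to $\mathscr S$.*

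**Proof.** The path in Lemma 2.1 stays in $\mathscr W$, which proves the first assertion.

On $\mathscr W_0$, the eigenvalues of $M$ lie within $r$ of $\sigma(\Lambda_2)$, and those of $C$ lie within $r$ of $\sigma(\Lambda_1)$. Thus the step is defined, and (6) gives $\|K\|\le\frac\pi2 r/(\gamma-2r)$. Since $r$ does not increase, the corrections are bounded along the iteration, and (5) shows that $r\to0$. Finally, applying (6) to $\Lambda_1U_1^TZ-U_1^TZM=U_1^T(AZ-ZM)$ gives
$$\sin\varphi=\|U_1^TZ\|\le\frac\pi2\,\frac r{\gamma-r}\to0 .\qquad\square$$

Each ball $\{\varphi<\varrho\}$ with $\varrho\le\pi/2$ is connected, because it consists of the graphs over $\mathscr S$ of the matrices of norm less than $\tan\varrho$. To prove convergence on such a ball, it therefore suffices to show that a fixed number of steps is defined on the whole ball and maps it into $\mathscr W$.

**Proposition 3.2.** *For every target with $\gamma>0$,*
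$$\tan^2\rho\ \ge\ \frac1\kappa\max\Big\{\frac15,\ 1-\frac{\pi}{\sqrt2}\,\kappa^{-1/4}\Big\}. \tag{9}$$

**Proof.** Assume $p=q$. Let $x=\tan\varphi_0$ and $\tau=\kappa x^2<1$. If $\mu\in\sigma(M)$, then by (7) the matrix $(F-\mu I)+T(G-\mu I)T$ is singular. Its second term lies between $x^2(\lambda_1-\mu)I$ and $x^2(\lambda_n-\mu)I$. By Weyl's inequality, $F$ has an eigenvalue in the interval
$$(1+x^2)\mu-x^2[\lambda_1,\lambda_n].$$
The same holds for $G$ and any $\mu'\in\sigma(C)$. Hence $\gamma\le(1+x^2)|\mu-\mu'|+x^2\Gamma$, that is,
$$\operatorname{dist}(\sigma(M),\sigma(C))\ge\gamma\,\frac{1-\tau}{1+x^2}>0 .$$
Now (4), (6) and (8) give
$$\|K\|\le x+\frac\pi2\frac{x\tau}{1-\tau}\le\frac\pi2\frac{x}{1-\tau}.$$
By (5) and (8),
$$r(\mathscr Z_1)\le\|K\|^2\,\Gamma x\le\frac{\pi^2}{4}\,\frac{\tau^{3/2}\kappa^{-1/2}}{(1-\tau)^2}\,\gamma .$$
This is less than $\gamma/2$ if $\tau\le1/5$, and also if $1-\tau>\frac\pi{\sqrt2}\kappa^{-1/4}$. Connectedness and Lemma 3.1 finish the proof. $\square$

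For the rest of the paper the target is extremal. After shifting and scaling $A$, possibly with a change of sign, we have
$$\lambda_1=-a,\quad\lambda_q=0,\quad\lambda_{q+1}=1,\quad\lambda_n=b,\qquad\gamma=1,\quad\kappa=a+b, \tag{10}$$
and $\mathscr S=\operatorname{span}\{u_1,\dots,u_q\}$. We use the abbreviations
$$t=\tan\varphi_*=\kappa^{-1/2},\quad s_*=\sin\varphi_*,\quad c_*=\cos\varphi_*,\quad\alpha=\frac b{1+\kappa},\quad\beta=\frac{1+a}{1+\kappa}.$$
Thus $s_*^2=1/(1+\kappa)$ and $\alpha+\beta=1$.

Until the end of this section we assume $p=q$, so that (7) holds with $-aI\le F\le0$ and $I\le G\le bI$. Duality replaces $(a,b)$ by $(b-1,a+1)$, so in this section we may also assume $\beta\le1/2$.

Inside $\mathscr W_0$, the iteration is at least as fast as the $2\times2$ Rayleigh quotient iteration with the same gap and residual. The proof uses the $\sin2\theta$ bound [6] and a tangent bound for Ritz values, cf. [14]. We include the short arguments for both.

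**Lemma 3.3.** *For $\mathscr Z\in\mathscr W_0$ define $\omega\in[0,\pi/4)$ by $r=\frac12\sin2\omega$. Then $\varphi\le\omega$, and the corresponding angle for $\mathscr Z_+$ satisfies $\tan\omega_+\le\tan^3\omega$.*

**Proof.** The columns of $Z$ and $Z_\perp$ that belong to the maximal angle have the form $z=e\cos\varphi+f\sin\varphi$ and $w=-e\sin\varphi+f\cos\varphi$, with unit vectors $e\in\mathscr S$ and $f\in\mathscr S^\perp$. Put $g=f^TAf-e^TAe\ge1$. On $\mathscr W_0$ we have $M<\frac12I<C$, so
$$0<w^TAw-z^TAz=g\cos2\varphi,\qquad r\ge w^TAz=\tfrac12g\sin2\varphi .$$
Hence $\varphi<\pi/4$ and $\varphi\le\omega$.

Let $y$ be a unit Ritz vector with Ritz value $\mu$, and let $y'$ be its projection onto $\mathscr S$. The vector $(A-\mu I)y$ lies in $\mathscr Z^\perp$ and has norm at most $r$. Therefore
$$\mu\|y'\|^2\le y'^T(\mu I-A)y\le r\sin\varphi\,\|y'\| .$$
Since $\|y'\|\ge\cos\varphi$, we get $\mu\le r\tan\varphi\le\sin^2\omega$. By duality, $C\ge(\cos^2\omega)I$.

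With $x=\tan\omega$ it follows that $\|K\|\le r/\cos2\omega=x/(1-x^2)$. Since $r=x/(1+x^2)$, inequality (5) gives $r(\mathscr Z_+)\le x^3/(1+x^6)$, which is the assertion. $\square$

Now let $\varphi_0<\varphi_*$. The diagonal matrix $d:=s_*^2I-s^2$ is then positive definite. Put $P=C-\alpha I$ and $Q=\alpha I-M$. From (7) we obtain the decompositions
$$\begin{aligned}P&=c(G-I)c+s(F+aI)s+(1+a)\,d,\\ Q&=c(-F)c+s(bI-G)s+b\,d,\end{aligned} \tag{11}$$
in which every term is positive semidefinite. Thus $P$ and $Q$ are positive definite, and the first step is defined. Also,
$$\|P\|\le b-\alpha=\alpha\kappa,\qquad\|Q\|\le\alpha+a=\beta\kappa. \tag{12}$$

The next lemma is the main step. It bounds the correction even when $P$ and $Q$ are both nearly singular.

**Lemma 3.4.** *Let $\kappa\ge2$ and $\varphi_0<\varphi_*$. Then*
$$\Big\|K-\frac X{1-t^2}\Big\|\le\frac m2\cdot\frac{\kappa+1}{\kappa-1},\qquad m:=\Big[\frac1b\Big(\frac\kappa{1+a}+\frac a{1+\kappa}\Big)\Big]^{1/2}. \tag{13}$$
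*Moreover, $m\le1$ and $\beta^2m^2\le\dfrac5{4(1+\kappa)}$.*

**Proof.** Let $E=K-X/(1-t^2)$. By (3), (4) and $X=-T$,
$$PE+EQ=\frac{t^2B-TB^TT}{1-t^2}.$$
Since $B=c(GT-TF)c$, the numerator equals
$$c\,\big[(t^2I-T^2)GT-TF(t^2I-T^2)\big]\,c .$$
Insert $t^2I-T^2=c_*^{-2}dc^{-2}$ and $(1-t^2)c_*^2=(\kappa-1)/(\kappa+1)$. The result is $PE+EQ=\frac{\kappa+1}{\kappa-1}N$, where
$$N=dc^{-1}Gs-sFc^{-1}d=\kappa\,dT-dc^{-1}(bI-G)s-s(F+aI)c^{-1}d. \tag{14}$$

We compare (14) with (11). For vectors $u,v$ put
$$x_1=\|Td^{1/2}u\|,\qquad x_2=\|dc^{-1}u\|,\qquad x_3=\|(F+aI)^{1/2}su\|,$$
$$y_1=\|d^{1/2}v\|,\qquad y_2=\|(bI-G)^{1/2}sv\|.$$
The identity $\kappa T^2+(1+\kappa)dc^{-2}=I$ implies
$$u^Tdu=\kappa x_1^2+(1+\kappa)x_2^2,\qquad\|dc^{-1}v\|^2\le y_1^2/(1+\kappa).$$
Consequently, (11) gives
$$u^TPu\ge\xi_1^2+\xi_2^2,\qquad v^TQv\ge by_1^2+y_2^2,$$
where $\xi_1,\xi_2\ge0$ are defined by
$$\xi_1^2=(1+a)\kappa x_1^2+x_3^2,\qquad\xi_2^2=(1+a)(1+\kappa)x_2^2 .$$
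From (14), using $\|F+aI\|\le a$ and $\|bI-G\|\le b-1$, we obtain
$$|u^TNv|\le\Big(\kappa x_1+\sqrt{\tfrac a{1+\kappa}}\,x_3\Big)y_1+\sqrt{b-1}\,x_2y_2 .$$
By the Cauchy–Schwarz inequality, the first term is at most $m\,\xi_1\sqrt b\,y_1$. The second is at most $m\,\xi_2y_2$, because $b\le\kappa$ implies
$$\frac{b-1}{(1+a)(1+\kappa)}\le\frac1{1+a}\le m^2 .$$
Hence $|u^TNv|\le\frac m2(u^TPu+v^TQv)$, and Lemma 2.2 i) proves (13).

Since $\beta\le1/2$, we have $1+a\le(1+\kappa)/2\le b$. Therefore
$$b(1-m^2)=a\Big(\frac\kappa{1+a}-1-\frac1{1+\kappa}\Big)\ge a\,\frac{\kappa-2}{1+\kappa}\ge0$$
and
$$\beta^2m^2\le\frac{\beta+\beta^3}{b}\le\frac{5}{4(1+\kappa)}.\qquad\square$$

This bound does not make $\varphi_1$ small. It does imply that the new residual is of the size of the gap and that the new diagonal blocks are well separated.

**Lemma 3.5.** *Let $\kappa\ge50$ and $\varphi_0<\varphi_*$. Then $\|K\|\le2/3$, and the first iterate, with blocks $M_1,B_1,C_1$, satisfies*
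$$\tan\varphi_1\le0.567,\qquad M_1\le0.317\,I,\qquad C_1\ge0.683\,I,\qquad\|B_1\|\le0.73 .$$

**Proof.** Let $L=K-X$, $\ell=\|L\|$ and $\nu=\|XB^TX\|$. By Lemma 3.4 and (8),
$$\ell\le\frac m2\,\frac{\kappa+1}{\kappa-1}+\frac t{\kappa-1},\qquad\nu\le t^2\kappa s_*c_*=\frac{\sqrt\kappa}{1+\kappa}.$$
Insert the bounds for $m$ and $\beta m$, and use $\beta\le1/2$. The resulting expressions decrease with $\kappa$, and at $\kappa=50$ they give
$$t\le0.142,\quad\nu\le0.139,\quad t\nu\le0.020,\quad\ell\le0.524,\quad\beta\ell\le0.083. \tag{15}$$
In particular, $\|K\|\le t+\ell\le2/3$. Since $PL+LQ=-XB^TX$, Lemma 2.2 ii) gives
$$\|L^TPL\|\le\nu\ell\le0.073,\qquad\|LQL^T\|\le\nu\ell\le0.073. \tag{16}$$

*The angle.* A vector $y=(Z+Z_\perp K)v\in\mathscr Z_1$ has the component $cLv$ in $\mathscr S^\perp$ and the component $c^{-1}v-sLv$ in $\mathscr S$. Hence
$$\tan\varphi_1\le\frac\ell{1-t\ell}\le0.567,\qquad\sin^2\varphi_1\le0.244 .$$

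*The diagonal blocks.* We have $F\le0$, $c(G-I)c\le P$ and $\|v\|\le\|y\|$. Therefore
$$y^TAy\le\|cLv\|^2+v^TL^TPLv\le(0.244+0.073)\|y\|^2 .$$
A vector $w=(Z_\perp-ZK^T)u\in\mathscr Z_1^\perp$ has the component $-cL^Tu$ in $\mathscr S$. Using $G\ge I$, $c(-F)c\le Q$ and $\|u\|\le\|w\|$, we get
$$w^T(I-A)w\le\|cL^Tu\|^2+u^TLQL^Tu\le(0.244+0.073)\|w\|^2 .$$

*The residual.* The first equation in (4) gives $-B^T=X^TP+QX^T-X^TBX^T$. By Lemma 2.1,
$$\|B_1\|\le\|S\|\big(\|X^TPK\|+\|KQX^T\|\big)+\|S\|^2\nu .$$
Writing $K=X+L$ and using (12), we find
$$\|X^TPK\|\le\alpha+t\|PL\|,\qquad\|KQX^T\|\le\beta+t\|LQ\| .$$
By (12), (15) and (16),
$$t\|LQ\|\le t\|Q\|^{1/2}\|LQL^T\|^{1/2}\le\sqrt{\beta\ell\nu}\le0.108,\qquad t\|PL\|\le t\nu+t\|LQ\|\le0.128 .$$
Finally, $\|K\|\le2/3$ implies $\|S\|^2\le4/13$. Since $\alpha+\beta=1$,
$$\|B_1\|\le0.555\cdot1.236+0.308\cdot0.139<0.73 .\qquad\square$$

Combining these lemmas gives the convergence theorem.

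**Theorem 3.6.** *Let $\mathscr S$ be extremal, $1\le q\le n-1$ and $\Gamma\ge50\gamma$. If $\tan^2\varphi_0<\gamma/\Gamma$, then*

i) *MBNM is well defined and converges to $\mathscr S$;*

ii) *the first correction satisfies $\|\Delta Z\|\le2/3$, and $\tan\varphi_1\le0.57$;*

iii) *$\tan\varphi_k\le0.6^{\,3^{k-2}}$ for all $k\ge2$.*

**Proof.** Lemma 3.5 gives ii). It also shows that the second step is defined, with $\lambda_{\min}(C_1)-\lambda_{\max}(M_1)\ge0.366$. Apply (4) and Lemma 2.2 i) at $\mathscr Z_1$. The second correction $K_1$ satisfies
$$\|K_1\|\le0.567+\frac{0.567^2\cdot0.73}{0.366}<1.21 .$$
By (5),
$$r(\mathscr Z_2)\le0.73\,\frac{1.21^2}{1+1.21^2}<0.435<\frac{0.6}{1+0.6^2}<\frac12 .$$
Thus two steps map the connected ball $\{\varphi<\varphi_*\}$ continuously into $\mathscr W$, and hence into $\mathscr W_0$. The last inequality also shows that $\tan\omega<0.6$ at $\mathscr Z_2$. Lemmas 3.1 and 3.3 now give i) and iii). $\square$

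## 4. Examples

We show that Theorem 3.6 is sharp for each matrix with $2\le q\le n-2$. In this section we assume only this restriction on $q$, the normalization (10), and $\kappa>1$.

Consider the invariant subspace with the ordered basis $u_q,u_1,u_n,u_{q+1}$. On it, $A=\operatorname{diag}(F,G)$ with
$$F=\operatorname{diag}(0,-a),\qquad G=\operatorname{diag}(b,1).$$
For a symmetric $2\times2$ matrix $H=(h_{ij})$ and small $\eta\ge0$, let $\Phi=\varphi_*I-\eta H$ and
$$\mathscr Z(\eta,H)=\operatorname{im}\begin{bmatrix}\cos\Phi\\\sin\Phi\end{bmatrix}\oplus\mathscr U,\qquad\mathscr U=\operatorname{span}\{u_2,\dots,u_{q-1}\}.$$
Its angle with $\mathscr S$ is $\varphi_*-\eta\lambda_{\min}(H)$. The construction tilts $u_q$ towards the top of the spectrum and $u_{q+1}$ towards the bottom, so that the gap is closed from both sides.

The formulas (7) remain valid for the $2\times2$ blocks. At $\eta=0$ they give
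$$M=\operatorname{diag}(\alpha,\ s_*^2-ac_*^2),\qquad C=\operatorname{diag}(bc_*^2,\ \alpha). \tag{17}$$
Hence one of the systems (1) is singular at $\mathscr Z(0,H)$. Near this point the outcome of the step depends on the direction of approach.

**Lemma 4.1.** *Let $\alpha h_{11}+\beta h_{22}\ne0$. For all sufficiently small $\eta>0$ the step from $\mathscr Z(\eta,H)$ is defined. As $\eta\to0$, its result tends to*
$$\operatorname{span}\{u_q-t^3u_n+\chi u_{q+1},\ \ u_1-t^3u_{q+1}\}\oplus\mathscr U,\qquad\chi=\frac{t(1-t^4)\,h_{12}}{\alpha h_{11}+\beta h_{22}}. \tag{18}$$

**Proof.** We first consider the four-dimensional part. Put
$$D=G-F=(1+\kappa)\operatorname{diag}(\alpha,\beta),\qquad k_*=\frac t{1-t^2}=\frac{s_*c_*}{c_*^2-s_*^2}.$$
At $\eta=0$ we have $B=s_*c_*D$ and $C-M=(c_*^2-s_*^2)D$. For $E=K+k_*I$, equation (3) becomes
$$CE-EM=-B+k_*(C-M), \tag{19}$$
and its right-hand side is $O(\eta)$.

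Regard (19) as a linear system for the four entries of $E$. At $\eta=0$ its matrix is diagonal, with entries $C_{ii}-M_{jj}$. Since $M_{22}<M_{11}=C_{22}<C_{11}$, only the entry belonging to $E_{21}$ vanishes.

The derivatives of (7) with respect to $\eta$ at zero are
$$\dot C=-\dot M=s_*c_*(HD+DH),\qquad\dot B=s_*^2HG-c_*^2GH+c_*^2HF-s_*^2FH .$$
In particular, $\dot B_{21}=h_{12}(\kappa s_*^2-c_*^2)=0$. In the $(2,1)$ equation of (19), the coefficient of $E_{21}$ is therefore
$$2\eta s_*c_*(1+\kappa)(\alpha h_{11}+\beta h_{22})+O(\eta^2),$$
and the right-hand side is
$$2\eta s_*c_*(1+\kappa)k_*h_{12}+O(\eta^2).$$
All off-diagonal coefficients of the system are $O(\eta)$, so eliminating the other three unknowns changes these two expressions only by $O(\eta^2)$. The system is thus nonsingular for small $\eta>0$, and
$$K\to K_*=\begin{bmatrix}-k_*&0\\\zeta&-k_*\end{bmatrix},\qquad\zeta=\frac{k_*h_{12}}{\alpha h_{11}+\beta h_{22}} .$$
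The limiting subspace is the graph of
$$(tI+K_*)(I-tK_*)^{-1}=\begin{bmatrix}-t^3&0\\(1+t^2)(1-t^2)^2\zeta&-t^3\end{bmatrix},$$
whose lower left entry is $\chi$.

In the full problem, the additional eigenvalues of $M$ are at most $0$, and those of $C$ are at least $1$. Since $0<\alpha<1$, they cause no singularity for small $\eta$. The corresponding blocks of $B$, and hence of $K$, vanish. This proves (18). $\square$

Let $\mathscr S'$ be the invariant subspace obtained from $\mathscr S$ by replacing $u_q$ with $u_{q+1}$. Its angle with $\mathscr S$ is $\pi/2$.

**Theorem 4.2.** *Let $\mathscr S$ belong to the $q$ smallest eigenvalues, where $2\le q\le n-2$, and let $\kappa>1$. Then*

i) *there is a start with $\varphi_0=\varphi_*$ at which MBNM breaks down;*

ii) *for every $\varrho>\varphi_*$ there is a nonempty open set of starts with $\varphi_0<\varrho$ from which MBNM does not converge to $\mathscr S$. If $\lambda_q$ and $\lambda_{q+1}$ are simple, this set can be chosen so that MBNM converges to $\mathscr S'$;*

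iii) *if $\lambda_1=\lambda_q$ and $\kappa\ge2$, there are starts with $\varphi_0<\varphi_*$ and $\tan\varphi_1>1/2$.*

**Proof.** Part i) follows from (17).

For ii), take $h_{11}=h_{22}=1$. As $h_{12}\to\infty$, we have $\chi\to\infty$, and the subspace (18) tends to $\mathscr S'$. Let $\mathscr V$ be any open neighbourhood of $\mathscr S'$. Choosing first $h_{12}$ large and then $\eta$ small gives a start with $\varphi_0<\varrho$ whose first iterate is defined and lies in $\mathscr V$. By continuity, the same holds on an open set of starts.

Take $\mathscr V=\{\mathscr Z\in\mathscr W:\iota(\mathscr Z)=q-1\}$, which contains $\mathscr S'$. By Lemma 3.1, the later iterates stay in $\mathscr V$ as long as they exist. They never enter the neighbourhood $\mathscr W_0$ of $\mathscr S$. If $\lambda_q$ and $\lambda_{q+1}$ are simple, then $\mathscr S'$ has a positive gap of its own, and we take for $\mathscr V$ the set $\mathscr W_0$ belonging to the target $\mathscr S'$.

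For iii), take $h_{11}=\beta$, $h_{22}=\alpha$ and $0<h_{12}<\sqrt{\alpha\beta}$. Then $H$ is positive definite, so $\varphi_0<\varphi_*$. Since $a=0$, we have $\sqrt{\alpha\beta}=t/(1+t^2)$. As $h_{12}\to\sqrt{\alpha\beta}$,
$$\chi\to\tfrac12(1+t^2)(1-t^4)>\tfrac12 ,$$
where the inequality holds because $0<t^2\le1/2$. The tangent of the angle between (18) and $\mathscr S$ is at least $\chi$. Fix $h_{12}$ with $\chi>1/2$ and take $\eta$ small. $\square$

Theorems 3.6 and 4.2 together prove (2).

**Corollary 4.3.** *Let $\mathscr S$ be extremal, $2\le q\le n-2$ and $\Gamma\ge50\gamma$. Then*
$$\tan\rho=\sqrt{\frac\gamma\Gamma},\qquad\text{equivalently}\qquad\sin\rho=\sqrt{\frac{\gamma}{\gamma+\Gamma}} .$$
*The radius is the same if convergence is required only for almost every start.*

Table 1 evaluates this formula for the test problems of [9] that satisfy $\kappa\ge50$, using the eigenvalues given there.

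**Table 1.** Exact convergence radii

| Problem in [9] | $\gamma$ | $\Gamma$ | $\sin\rho$ |
|---|---|---|---|
| Wilkinson, setup 2 | $7.01\times10^{-9}$ | $11.87$ | $2.43\times10^{-5}$ |
| Dingdong, setup 3 | $4.05\times10^{-2}$ | $3.142$ | $1.13\times10^{-1}$ |
| Dingdong, setup 4 | $4.95\times10^{-4}$ | $3.142$ | $1.26\times10^{-2}$ |
| Poisson | $4.77\times10^{-2}$ | $7.961$ | $7.72\times10^{-2}$ |

The successful runs reported for these problems began outside the respective radii. This is consistent with Corollary 4.3, since those runs used random perturbations, while $\rho$ is determined by the least favourable direction.

## 5. Conclusions

1. For an extremal target with $2\le q\le n-2$ and $\Gamma\ge50\gamma$, the condition $\sin\varphi_0<\sqrt{\gamma/(\gamma+\Gamma)}$ is the best possible angle condition for convergence of MBNM. Under it, six steps give $\tan\varphi_6<10^{-17}$, whatever the dimensions and the clustering of the eigenvalues.

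2. A theorem that keeps the iterates in the initial ball, as the one in [9] does, cannot in general reach this radius. The worst value of $\tan\varphi_1$ under the hypotheses of Theorem 3.6 lies between $0.5$ and $0.57$, and this remains true as the radius tends to zero.

3. Uniformly bounded inverses of the bordered matrices are not necessary for convergence. Under the hypotheses of Corollary 4.3, these inverses are unbounded on the ball of convergence, but the first correction never exceeds $2/3$ in norm.

4. We have not determined the exact radius in the remaining cases. For extremal targets with $2\le q\le n-2$ and $1<\kappa<50$, we have proved only that $1/5\le\kappa\tan^2\rho\le1$. For arbitrary separated targets, (9) and Theorem 4.2 show that the infimum of $\kappa\tan^2\rho$ over all problems with a given $\kappa$ tends to one as $\kappa\to\infty$. We leave open whether $\kappa\tan^2\rho\ge1$ always holds.
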